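# THREE-POINT METHOD WITH PREDETERMINED STEPSIZES: THE ORACLE ALONE DETERMINES THE BEST RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the stochastic three-point method with a comparison oracle that accepts a small improvement with probability $p$ and otherwise keeps the current point. The known linear rate of this method on strongly convex problems uses stepsizes computed from function values, which such an oracle does not provide. We ask how fast the method can converge when its stepsizes are fixed in advance, and we find the answer including the leading constant. No schedule converges linearly. For $p<1$, the best expected error after $k$ iterations is $\exp(-(1+o(1))\sqrt{2c_pk\log k})$, where $c_p=\log\frac1{1-p}$. For the exact oracle it is $\exp(-(\frac12+o(1))\sqrt k\log k)$. These rates hold for every smooth strongly convex function in every dimension $n\ge2$, and a single schedule that knows only $p$ attains them. We also find the best rate along individual trajectories. Its exponent is halved when the guarantee must hold with probability one rather than with probability arbitrarily close to one.

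**Keywords:** zero-order optimization · stochastic three-point method · inexact comparisons · stepsize schedules · lower bounds

## 1 INTRODUCTION

In problems with human feedback, an optimizer can often compare points but cannot evaluate them. The stochastic three-point method (STP) (Bergou et al., 2020) suits this setting: it draws a direction $s$ and moves to the best of $x$, $x+\alpha s$ and $x-\alpha s$. The paper of (Anonymous) models a user who sometimes overlooks an improvement and keeps the current option. There, an improvement is accepted with a constant probability, with a sigmoid probability, or with a sigmoid probability perturbed by noise. In the resulting estimates the oracle changes only constant factors.

For strongly convex functions, these works obtain linear convergence from stepsizes that involve function values. For instance, Theorem 19 of (Anonymous) takes $\alpha_k$ proportional to $\sqrt{f(x^k)-f^*}$. The almost sure linear rate of (El Bakkali El Kadi & Saadi, 2025) uses finite differences. With exact comparisons, function values can be replaced by feedback: a line search (Stich et al., 2013), a success-based rule (Akimoto et al., 2022), or a radius adapted to the distance travelled (Lobanov, 2026). Feedback from an inexact oracle is harder to interpret, because a refusal looks the same as a step that was too long.

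The simplest alternative is to fix the stepsizes in advance. For the normalized gradient method, a geometric sequence is enough for linear convergence (Goffin, 1977). For STP, the guarantees we know of for predetermined stepsizes are polynomial. On convex functions they are $O(n/k)$ in expectation and $o(k^{-1+\eta})$ almost surely, for any $\eta>0$ (El Bakkali El Kadi & Saadi, 2025). A related method (Golovin et al., 2020) tries a prescribed ladder of radii at each iteration. The closest lower bound is that of (Dietzfelbinger et al., 2010): in one dimension, blind search with the best *time-independent* step distribution needs $\Theta(\log^2(1/\varepsilon))$ steps on average.

We therefore ask: *what is the fastest convergence that any predetermined schedule can give, and how does it depend on the oracle?*

### 1.1 Contributions

**The optimal rate in expectation:** The least number of iterations that gives $\mathbb E[f(x^K)-f^*]\le\varepsilon$ is asymptotic to
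$$\frac{\log^2(1/\varepsilon)}{4c_p\log\log(1/\varepsilon)}\quad(p<1),\qquad\qquad\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^2\quad(p=1).$$
The lower bound holds for each function separately, even for non-monotone schedules tailored to that function and to $\varepsilon$. The matching schedule depends only on $p$.

**The optimal rates along trajectories:** For $p<1$, the largest attainable growth of $\log(1/\|x^k-x^*\|)$ is $c_pk\log\log k/\log k$. It can be guaranteed with any probability below one. Exactly half of it can be guaranteed with probability one. The same holds for the exact oracle with $k(\log\log k)^2/(4\log k)$.

**The impact of the oracle:** The dimension and the condition number do not enter the leading terms. Any positive probability of refusal, however small, costs an unbounded factor in the number of iterations. The sigmoid oracle is asymptotically equivalent to a fair coin.

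## 2 PROBLEM STATEMENT

### 2.1 Notation

The norm $\|\cdot\|$ is Euclidean, logarithms are natural, and $a_+=\max\{a,0\}$. We write $a\sim b$ if $a/b\to1$.

### 2.2 Assumptions

The assumptions of this section hold throughout the paper.

**Assumption 1.** The function $f:\mathbb R^n\to\mathbb R$ is $L$-smooth and $\lambda$-strongly convex, with minimizer $x^*$ and minimum $f^*$. Moreover, $n\ge2$ and $x^0\ne x^*$.

**Assumption 2.** The directions $s_k$ are independent and uniform on the unit sphere.

We put $\kappa=L/\lambda$ and measure the error by
$$\rho(x)=\sqrt{2(f(x)-f^*)/L},\qquad \rho_k=\rho(x^k).$$
The standard inequalities for smooth strongly convex functions give
$$\|x-x^*\|/\sqrt\kappa\le\rho(x)\le\|x-x^*\|,\qquad L\rho(x)/\sqrt\kappa\le\|\nabla f(x)\|\le L\rho(x).\tag{1}$$
In particular, $\rho$ is 1-Lipschitz.

### 2.3 The model of the oracle and of the stepsizes

A *schedule* is a deterministic sequence of positive numbers $\alpha_k$. Let $\hat x^k$ be the best of the points $x^k$ and $x^k\pm\alpha_ks_k$, with ties resolved in favour of $x^k$. Put $d_k=f(x^k)-f(\hat x^k)$. The iteration is
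$$x^{k+1}=\begin{cases}\hat x^k,&\text{with probability }\psi(d_k),\\ x^k,&\text{with probability }1-\psi(d_k).\end{cases}\tag{2}$$
Thus $\rho_k$ never increases.

**Assumption 3.** The function $\psi:[0,\infty)\to(0,1]$ is non-decreasing and continuous at $0$. We write $p=\psi(0)$.

The case $p=1$ is the exact oracle. The three oracles of (Anonymous) correspond to
$$\psi(d)=p,\qquad\psi(d)=(1+e^{-d})^{-1},\qquad\psi(d)=\mathbb E\,(1+e^{-d+\xi+\delta})^{-1}.$$
Here the noise $\xi$ is drawn afresh at each call, and $\delta$ is a constant.

All our rates are expressed through one function:
$$\Lambda(m)=\begin{cases}c_p\log m,&p<1,\\ \frac14\log^2m,&p=1,\end{cases}\qquad c_p=\log\frac1{1-p}.\tag{3}$$
We often use the fact that $\Lambda(a)\sim\Lambda(b)$ whenever $\log a\sim\log b$.

## 3 THREE PROPERTIES OF THE ITERATION

### 3.1 One step

**Lemma 4.** Consider one step of (2) from $x\ne x^*$ with stepsize $\alpha$, best point $\hat x$ and result $x^+$. Put
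$$t=\frac{\alpha}{\rho(x)},\qquad U=\frac{|\langle\nabla f(x),s\rangle|}{\|\nabla f(x)\|},\qquad M=\frac{2\sqrt\kappa}{p}.$$
Then
$$\alpha\left(U/\sqrt\kappa-t/2\right)\le\rho(x)-\rho(\hat x)\le\alpha\min\{1,(2U-t/\kappa)_+\},\tag{4}$$
$$u/2\le\mathbb P(U\le u)\le\sqrt n\,u\qquad\text{for }0\le u\le1,\tag{5}$$
$$\mathbb P(\rho(x^+)\le r/M)\le\tfrac12\,\mathbb P(\rho(x^+)\le r)\qquad\text{for }0<r<\rho(x).\tag{6}$$

The proof is given in Appendix A.1.

By (4), a step with $t\ge2\kappa$ never moves the point. Inequality (6) says that, when the method passes a level of error, it has probability at least $1/2$ of landing within a factor $M$ of that level.

### 3.2 The probability of stalling at a given level

A step is useful only when its length is roughly comparable to the current error. The idea of weighing step lengths scale by scale appears in (Dietzfelbinger et al., 2010). Our weight is the negative logarithm of the probability that a step is wasted.

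Fix $m\ge2$ and $0<\bar r\le\rho_0$. If $p<1$, take $\bar r$ so small that $\bar p:=\psi(L\bar r^2/2)<1$. Define $\phi(t)=mt$ for $t\le1/m$ and $\phi(t)=0$ for $t\ge2\kappa$. For $1/m<t<2\kappa$, put
$$\phi(t)=\begin{cases}\log\frac1{1-\bar p},&p<1,\\ \log4+\min\{\log(\kappa/t),\log(mt)\},&p=1.\end{cases}$$
The first line accounts for a refusal, and the second for a direction almost tangent to the level set.

For a horizon $K$, the *cost of the level* $r$ is $C(r)=\sum_{j<K}\phi(\alpha_j/r)$. The total cost of all levels does not depend on the schedule:
$$\int_{\mathbb R}C(e^{-z})\,dz=K\Phi,\qquad\Phi:=\int_0^\infty\phi(t)\frac{dt}t.\tag{7}$$
Integration gives
$$\Phi=1+\log\tfrac1{1-\bar p}\,\log(2\kappa m)\quad(p<1),\qquad\Phi\le1+\log4\,\log(2\kappa m)+\tfrac14\log^2(\kappa m)\quad(p=1).$$
Hence, for every $\theta>0$, we can fix $\bar r$ so that
$$\Phi\le(1+\theta)\Lambda(m)\quad\text{for all large }m.\tag{8}$$

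**Lemma 5.** For every schedule, if $r<\bar r$ and $C(r)\le m/(8M)$, then
$$\mathbb P\left(\rho_K\le\frac r{2M}\right)\le\left(1-\tfrac12e^{-C(r)}\right)\mathbb P(\rho_K\le r).\tag{9}$$

The proof is given in Appendix A.1.

### 3.3 The probability of following a geometric stepsize

For $z\in\mathbb R$, $H>0$ and $m\ge3$, the *sweep* $S(z,H,m)$ is the finite schedule
$$\alpha_j=e^{-z-j/m},\qquad0\le j<N:=\lceil m(H+\log m)\rceil.$$
It *succeeds* if it ends at a point with $\rho\le e^{-z-H}$. Put
$$\mathcal E(m)=m\Lambda(m)\left(1-(\log m)^{-1/2}\right).$$

**Lemma 6.** There is $m_0$, depending only on $p$ and on an upper bound for $n\kappa$, with the following property. If $m\ge m_0$ and the sweep starts at a point with $\rho\le e^{-z}$, then it fails with probability at most $Ne^{-\mathcal E(m)}$.

The proof is given in Appendix A.1.

A sweep gives each level that it covers a cost of about $m\Lambda(m)$. So Lemmas 5 and 6 have the same exponent, which is why the constants below are exact.

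For $B>0$, let $m(B)$ be the least integer $m\ge3$ with $\mathcal E(m)\ge B$. It depends only on $B$ and $p$, and
$$m(B)\sim B/\Lambda(B)\qquad(B\to\infty).\tag{10}$$

## 4 THE CHOICE OF THE SCHEDULE AND THE RATES OF CONVERGENCE

### 4.1 In expectation

We first record what the usual argument with stages of constant stepsize gives.

**Theorem 7 (Piecewise constant stepsize).** Let $\|x^0-x^*\|\le R$, $0<\varepsilon<LR^2$ and $D=\lceil\frac12\log(LR^2/\varepsilon)\rceil$. There is a schedule, depending only on $n,\kappa,p,R,D$, such that $\mathbb E[f(x^K)-f^*]\le\varepsilon$ for some
$$K\le\frac{60n\kappa D+6D^2}p.$$

The proof is given in Appendix A.2.

While $D\le n\kappa$, this has the order of Theorem 19 of (Anonymous) for a constant $p$, and it uses no function values. At higher accuracy the term $D^2$ dominates. Our main result shows exactly how much of this term is unavoidable.

**Theorem 8 (Optimal schedule).** Put
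$$K(\varepsilon)=\frac{\log^2(1/\varepsilon)}{4\Lambda(\log(1/\varepsilon))}.$$

1. Fix $f$, $x^0$ and $\psi$. If a schedule gives $\mathbb E[f(x^K)-f^*]\le\varepsilon$, then $K\ge(1-o(1))K(\varepsilon)$ as $\varepsilon\to0$, uniformly over all schedules.
2. Let $z_i=e^{\sqrt i}$ and $B_i=2(z_i-z_{i-1})+i$. Run the sweeps $S(-i,\,z_i+i,\,m(B_i))$, $i=1,2,\dots$, one after another. This schedule depends only on $p$. For every $n$, $f$ and $x^0$, it gives $\mathbb E[f(x^K)-f^*]\le\varepsilon$ with $K\le(1+o(1))K(\varepsilon)$.

The proof is given in Appendix A.2.

Thus geometric decay with restarts is optimal. The lower bound also has a non-asymptotic form. If $\psi\equiv p<1$ and $D\ge\log(3M)$, then reducing the expected gap by the factor $e^{2D}$ requires
$$K\ge\frac{(D-\log(3M))^2}{1+c_p\log(32\kappa MD)}.\tag{11}$$

### 4.2 With high probability

The expectation is dominated by rare trajectories that stall early. A typical trajectory can be much faster, although its rate is still not linear. Put
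$$\ell_k=\log\frac1{\|x^k-x^*\|},\qquad v(k)=\frac{k\,\Lambda(\log k)}{\log k}\quad(k\ge3).$$

**Lemma 9.** For every $\theta\in(0,1/3)$ there are $c,D_0>0$, independent of the schedule, such that
$$\mathbb P(\rho_K\le e^{-D})\le\exp(-cD^\theta)\qquad\text{whenever}\quad D\ge D_0\ \text{ and }\ K\le(1-3\theta)\frac{D\log D}{\Lambda(\log D)}.$$

**Theorem 10 (Fastest trajectory).**

1. For every schedule, $\limsup_k\ell_k/v(k)\le1$ almost surely.
2. For every $\beta\in(0,1)$, there is a schedule such that $\ell_k/v(k)\to1$ with probability at least $1-\beta$. It depends only on $p$, $\beta$ and upper bounds for $n\kappa$ and $\|x^0-x^*\|$.

The proofs of Lemma 9 and Theorem 10 are given in Appendix A.2.

### 4.3 With probability one

The rate in Theorem 10 does not depend on $\beta$, but it is lost at $\beta=0$. To succeed almost surely, a schedule must keep returning to long steps in order to rescue stalled trajectories. These steps are useless to the trajectories that have not stalled.

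**Theorem 11 (Almost sure rate).**

1. There is a schedule, depending only on $p$, such that $\liminf_k\ell_k/v(k)\ge1/2$ almost surely, for every $n$, $f$ and $x^0$.
2. If a schedule gives $\liminf_k\ell_k/v(k)>1/2$ with positive probability, then it also gives $\limsup_k\ell_k/v(k)\le1/2$ with positive probability. Hence the constant $1/2$ cannot be improved on any instance.

At a small price, one can also do without $p$.

**Corollary 12 (Parameter-free stepsize).** There are two schedules with no parameters such that, for every $n$, $f$, $x^0$ and $\psi$:

1. the first gives $\mathbb E[f(x^k)-f^*]\le\exp(-(2-o(1))\sqrt k)$;
2. the second gives $\|x^k-x^*\|\le\exp(-(\frac12-o(1))k/\log k)$ almost surely.

The proofs of Theorem 11 and Corollary 12 are given in Appendix A.2.

By conditioning, the impossibility of faster rates extends to random schedules that are independent of the directions and of the oracle's coins. In particular, it covers Gaussian and all other rotation-invariant search directions.

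## 5 THE FINAL TABLES OF RATES

| | $p<1$ | $p=1$ |
|---|---|---|
| $-\log\mathbb E[f(x^k)-f^*]$ | $\sqrt{2c_pk\log k}$ | $\frac12\sqrt k\log k$ |
| $\ell_k$, with probability $1-\beta$ | $c_pk\log\log k/\log k$ | $k(\log\log k)^2/(4\log k)$ |
| $\ell_k$, with probability one | $c_pk\log\log k/(2\log k)$ | $k(\log\log k)^2/(8\log k)$ |

Table 1: The best guarantees for predetermined stepsizes, up to a factor $1+o(1)$

| Oracle | $p$ | $c_p$ |
|---|---|---|
| Constant probability | $p$ | $\log\frac1{1-p}$ |
| Sigmoid | $1/2$ | $\log2$ |
| Sigmoid, symmetric $\xi$, $\delta=0$ | $1/2$ | $\log2$ |
| Sigmoid, $\xi=0$ | $(1+e^\delta)^{-1}$ | $\log(1+e^{-\delta})$ |

Table 2: The constants for the oracles of (Anonymous)

Table 1 describes the limit of high accuracy on a fixed problem, and the $o(1)$ terms depend on $n$ and $\kappa$. One should expect its first row to apply only when $\log(1/\varepsilon)$ is much larger than $n\kappa$, and the other rows only when $\log k$ is. At moderate accuracy, Theorem 7 is the relevant estimate.

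### 5.1 Why the advantage of the sigmoid disappears

Section 5.1 of (Anonymous) shows on an example that the sigmoid oracle can outperform a fair coin, because it accepts large improvements more readily. Near the solution all improvements are small, so only $\psi(0)$ matters. The two oracles therefore have the same optimal rates, including the constants.

Symmetric noise keeps $\psi(0)=1/2$, as observed in Appendix A.4 of that paper. So it does not change these rates either, whatever its variance.

The gap to the exact oracle does not disappear. By Theorem 8, an oracle with $p<1$ needs asymptotically $\log\log(1/\varepsilon)/(4c_p)$ times as many iterations.

## REFERENCES

Youhei Akimoto, Anne Auger, Tobias Glasmachers, and Daiki Morinaga. Global linear convergence of evolution strategies on more than smooth strongly convex functions. *SIAM Journal on Optimization*, 32(2), 2022.

Anonymous. Three-point method with zero-order oracle that inexactly and randomly compares function values. Manuscript under double-blind review.

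El Houcine Bergou, Eduard Gorbunov, and Peter Richtárik. Stochastic three points method for unconstrained smooth minimization. *SIAM Journal on Optimization*, 30(4):2726–2749, 2020.

Martin Dietzfelbinger, Jonathan E. Rowe, Ingo Wegener, and Philipp Woelfel. Tight bounds for blind search on the integers and the reals. *Combinatorics, Probability and Computing*, 19, 2010.

Taha El Bakkali El Kadi and Omar Saadi. On the almost sure convergence of the stochastic three points algorithm. *arXiv preprint arXiv:2501.13886*, 2025.

Jean-Louis Goffin. On convergence rates of subgradient optimization methods. *Mathematical Programming*, 13, 1977.

Daniel Golovin, John Karro, Greg Kochanski, Chansoo Lee, Xingyou Song, and Qiuyi Zhang. Gradientless descent: High-dimensional zeroth-order optimization. In *International Conference on Learning Representations*, 2020.

Bruce Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14(3), 1982.

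Aleksandr Lobanov. A few accelerated results when the oracle can only compare function values. *arXiv preprint arXiv:2612.48260*, 2026.

Sebastian U. Stich, Christian L. Müller, and Bernd Gärtner. Optimization of convex functions with random pursuit. *SIAM Journal on Optimization*, 23(2), 2013.

## A APPENDIX

### A.1 Proofs for Section 3

**Proof of Lemma 4.** Put $g=\|\nabla f(x)\|$ and $d=f(x)-f(\hat x)$. Smoothness and strong convexity give
$$\alpha gU-L\alpha^2/2\le d\le(\alpha gU-\lambda\alpha^2/2)_+.$$
The difference
$$\rho(x)-\rho(\hat x)=\frac{2d}{L(\rho(x)+\rho(\hat x))}$$
lies between $d/(L\rho(x))$ and $2d/(L\rho(x))$. Now (1) and the Lipschitz property of $\rho$ give (4).

For $n=2$, we have $\mathbb P(U\le u)=\frac2\pi\arcsin u\in[u/2,u]$. For $n\ge3$, project $s$ onto a plane containing the gradient and normalize it. This can only increase $U$, so the lower bound in (5) persists. The upper bound holds because the density of $U$ is
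$$\frac{2\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)}(1-u^2)^{(n-3)/2}\le\sqrt n.$$

To prove (6), put $P(b)=\mathbb P(\|x+\alpha s-x^*\|\le b)$. By convexity, at most one of $x\pm\alpha s$ is better than $x$. Hence (1) yields
$$\mathbb P(\rho(x^+)\le r)\ge2pP(r),\qquad\mathbb P(\rho(x^+)\le r/M)\le2P(pr/2).$$
It remains to show that $P(pr/2)\le\frac p2P(r)$.

Let $a=\|x-x^*\|>r$ and $w=(x^*-x)/a$. Then
$$\|x+\alpha s-x^*\|^2=(\alpha-a)^2+\alpha a\|s-w\|^2.$$
So $P(b)$ is the measure of a spherical cap of chordal radius
$$h(b)=\sqrt{\frac{(b^2-(\alpha-a)^2)_+}{\alpha a}}.$$
We have $h(pr/2)\le\frac p2h(r)$ and $h(r)\le h(a)\le\sqrt2$. The measure of a cap of chordal radius $h$ is proportional to $\int_0^{2\arcsin(h/2)}\sin^{n-2}\vartheta\,d\vartheta$. This function of $h$ is convex on $[0,\sqrt2]$ and vanishes at $0$, which proves the claim. □

**Proof of Lemma 5.** We first show that, for every $x$ with $\rho(x)\le r$ and for $t=\alpha/r$,
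$$\mathbb P\left(\rho(x)-\rho(x^+)\le\frac{2r\phi(t)}m\right)\ge e^{-\phi(t)}.\tag{12}$$
We may assume $x\ne x^*$. Note that $\alpha/\rho(x)\ge t$. There are four cases.

- If $t\ge2\kappa$, the point does not move, by (4).
- If $t\le1/m$, the decrease is at most $\alpha=r\phi(t)/m$.
- Let $1/m<t<2\kappa$ and $p<1$. The improvement $d$ is at most $L\bar r^2/2$. So the point stays with probability at least $1-\bar p=e^{-\phi(t)}$.
- Let $1/m<t<2\kappa$ and $p=1$. Put $u=\frac12\max\{t/\kappa,1/(mt)\}<1$. By (5), the event $U\le u$ has probability at least $u/2=e^{-\phi(t)}$. On this event, (4) bounds the decrease by $\alpha/(mt)=r/m$. This is enough, because $\phi(t)\ge\log2>1/2$.

Let $\tau$ be the first $k$ with $\rho_k\le r$. Then $\tau\ge1$ and $\{\tau\le K\}=\{\rho_K\le r\}$. Apply (6) on each event $\{\rho_k>r\}$ and sum over $k<K$. This gives
$$\mathbb P(\tau\le K,\ \rho_\tau>r/M)\ge\tfrac12\,\mathbb P(\rho_K\le r).$$

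On the event on the left, apply (12) successively at the steps $\tau,\dots,K-1$. With conditional probability at least $e^{-C(r)}$, their total decrease is at most $2rC(r)/m\le r/(4M)$. In that case
$$\frac r{2M}+\frac r{4M}<\rho_K\le r.\tag{13}$$
This proves (9). The spare margin $r/(4M)$ is used in the proof of Theorem 11. □

**Proof of Lemma 6.** We use an exponential supermartingale, as in the drift analysis of (Hajek, 1982). Throughout the proof, $m$ is large in terms of $n\kappa$ and $p$.

Let $y_j=\log(\rho_j/\alpha_j)$, where $\alpha_j=e^{-z-j/m}$ also for $j=N$. Then $y_0\le0$ and $y_{j+1}\le y_j+1/m$. The sweep succeeds if $y_N\le\log m$. Put
$$A=\log m,\qquad Z=[y_-,y_+]=[\log A,\ \log(m/A^2)],\qquad q(y)=1-p+\sqrt{n\kappa}\left(e^{-y}+Ae^y/m\right).$$

Let $y_j\in Z$ and $t=e^{-y_j}$. Suppose that $U\ge\sqrt\kappa\,(t+A/(mt))$ and that the oracle accepts. Then (4) gives
$$\log\frac{\rho_j}{\rho_{j+1}}\ge\frac{\rho_j-\rho_{j+1}}{\rho_j}\ge\frac Am.$$
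By (5), we therefore have $y_{j+1}\le y_j-(A-1)/m$, except with conditional probability at most $q(y_j)$.

On $Z$ we have $|q'|\le q$ and
$$1/m\le q\le1-p+2\sqrt{n\kappa}/A\le1-p/2.$$
Define $\gamma=-\log q-2/A$ on $Z$, and extend it continuously by constants outside $Z$. Then $\gamma$ is 1-Lipschitz and $p/4\le\gamma\le\log m$. Put $V(y)=\int_{y_-}^y\gamma$. For $y_j\in Z$,
$$\mathbb E\left[e^{m(V(y_{j+1})-V(y_j))}\,\middle|\,x^j\right]\le q(y_j)e^{\gamma(y_j)+1/m}+e^{-(A-1)p/4}=e^{-2/A+1/m}+e^{-(A-1)p/4}\le1.$$

If the sweep fails, then $y_j$ crosses $Z$ from below to above. So, for some $1\le i\le N$, we have $y_i\in[y_-,y_-+1/m]$, and the first exit from $Z$ after time $i$ is upward. For a fixed $i$, optional stopping bounds the probability of this event by
$$e^{mV(y_-+1/m)-mV(y_+)}\le me^{-mV(y_+)}.$$

It remains to estimate $V(y_+)$. If $p<1$, then $\gamma=c_p-O(1/A)$ on $Z$, and $Z$ has length $\log m-3\log A$. If $p=1$, then $\gamma(y)\ge\min\{y,\log(m/A)-y\}-O(1)$ on $Z$. The integral of this minimum over $Z$ is $\frac14\log^2(m/A)-\log^2A$. In both cases,
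$$V(y_+)\ge\Lambda(m)\left(1-O\left(\frac{\log\log m}{\log m}\right)\right).$$
Hence $me^{-mV(y_+)}\le e^{-\mathcal E(m)}$ for large $m$. A union bound over $i$ finishes the proof. □

### A.2 Proofs for Section 4

**Proof of Theorem 7.** For $i=0,\dots,D-1$, put $r_i=Re^{-i}$. Stage $i$ uses the stepsize $r_i/(2e\sqrt{n\kappa})$ for
$$N_i=\lceil4(14n\kappa+3(D-i))/p\rceil$$
iterations. Since $n\kappa\ge2$, the total length is at most $(60n\kappa D+6D^2)/p$.

Suppose that stage $i$ starts with $\rho\le r_i$. We say that it fails if it ends with $\rho>r_i/e$. By (5), $U\ge1/(2\sqrt n)$ with probability at least $1/2$. So, by (4), while $\rho>r_i/e$, each step decreases $\rho$ by at least $r_i/(8en\kappa)$ with conditional probability at least $p/2$.

A failed stage contains fewer than $8(e-1)n\kappa<14n\kappa$ such steps. For a binomial variable $X$ with parameters $N_i$ and $p/2$, the probability of failure is thus at most
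$$\mathbb P(X<14n\kappa)\le e^{14n\kappa}\,\mathbb Ee^{-X}\le e^{14n\kappa-N_ip/4}\le e^{-3(D-i)}.$$
Splitting according to the first failed stage, we get
$$\mathbb E\rho_K^2\le R^2e^{-2D}+\sum_{i<D}R^2e^{-2i}e^{-3(D-i)}\le2R^2e^{-2D}.$$
Multiplying by $L/2$ gives the claim. □

**Proof of Theorem 8.** *Part 1.* Fix $\theta>0$ and choose $\bar r$ as in (8). Define $D$ by $\varepsilon=\frac L2\bar r^2e^{-2D}$. We may assume $D\ge\log(3M)$. Take $m=16MD$.

Let $r=\bar re^{-z}$ with $z>0$. If $C(r)\le2D$, then Lemma 5 gives $\mathbb P(\rho_K>r/(2M))\ge\frac12e^{-C(r)}$. Hence
$$\bar r^2e^{-2D}\ge\mathbb E\rho_K^2\ge\frac{r^2}{8M^2}e^{-C(r)},$$
and so
$$C(\bar re^{-z})\ge2(D-\log(3M)-z).$$
This inequality also holds when $C(r)>2D$. Integrating it over $0<z<D-\log(3M)$ and using (7), we obtain
$$K\Phi\ge(D-\log(3M))^2.$$
Now apply (8), note that $D\sim\frac12\log(1/\varepsilon)$, and let $\theta\to0$. For $\psi\equiv p<1$ we may take $\bar r=\rho_0$, which gives (11).

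*Part 2.* We have $z_i/z_{i-1}\to1$, $B_i\sim2(z_i-z_{i-1})\sim z_i/\sqrt i$ and $\log B_i\sim\log z_i$. By (10), the length of sweep $i$ satisfies
$$N_i\sim\frac{2z_i(z_i-z_{i-1})}{\Lambda(z_i)}\sim\frac{z_i^2}{\Lambda(z_i)}-\frac{z_{i-1}^2}{\Lambda(z_{i-1})}.$$
So the first $i$ sweeps take $(1+o(1))z_i^2/\Lambda(z_i)$ iterations.

For large $i$, sweep $i$ starts with $\rho\le\rho_0\le e^i$, whatever happened before. Moreover, $N_ie^{-i}\le1/2$. By Lemma 6, its conditional probability of failure is at most $\frac12e^{-2(z_i-z_{i-1})}$. Let $a_i$ be the expectation of $\rho^2$ after sweep $i$. Then
$$a_i\le e^{-2z_i}+\tfrac12e^{-2(z_i-z_{i-1})}a_{i-1},$$
so $e^{2z_i}a_i$ is bounded. Since $z_i/z_{i-1}\to1$, accuracy $\varepsilon$ is reached after a sweep with $z_i\sim\frac12\log(1/\varepsilon)$. This takes $(1+o(1))K(\varepsilon)$ iterations. □

**Proof of Lemma 9.** Take $m=8M\log D$. By (8), applied with $\theta/2$, we can fix $\bar r$ so that $\Phi\le(1+\theta)\Lambda(\log D)$ for large $D$.

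Call $z$ *cheap* if $C(e^{-z})\le(1-\theta)\log D$. By (7), the other values of $z$ have measure at most
$$\frac{(1-3\theta)(1+\theta)}{1-\theta}D\le(1-\theta)D.$$
Put $w=\log(2M)$. For large $D$, the cheap points of the interval $(\log(1/\bar r),\,D-w)$ have measure at least $\theta D/2$. By averaging, some translate of $w\mathbb Z$ contains at least $\theta D/(2w)$ of them.

These points are at least $w$ apart, and $\mathbb P(\rho_K\le r)$ is non-decreasing in $r$. Applying Lemma 5 to them one after another gives
$$\mathbb P(\rho_K\le e^{-D})\le\left(1-\tfrac12D^{\theta-1}\right)^{\theta D/(2w)}\le\exp\left(-\frac{\theta D^\theta}{4w}\right).\qquad\square$$

**Proof of Theorem 10.** By (1), $\ell_k$ and $\log(1/\rho_k)$ differ by a bounded amount. For every fixed $b>0$,
$$D=bv(k)\quad\Longrightarrow\quad\frac{D\log D}{\Lambda(\log D)}\sim bk.\tag{14}$$

*Part 1.* Let $b>1$, and choose $\theta$ with $(1-3\theta)b>1$. By (14) and Lemma 9, the probabilities $\mathbb P(\rho_k\le e^{-bv(k)})$ are summable. The Borel–Cantelli lemma gives the claim.

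*Part 2.* For an integer $l\ge3$, let the schedule $\mathcal S_l$ consist of the sweeps $S(z_i,i,m(B_i))$, $i=l,l+1,\dots$, where now
$$z_l=-l,\qquad z_{i+1}=z_i+i,\qquad B_i=2\log i+4\log\log i.$$
By (10), sweep $i$ has length $N_i\sim2i\log i/\Lambda(\log i)$.

Let $l$ be so large that $\rho_0\le e^l$ and $m(B_l)\ge m_0$. By Lemma 6, the probability that some sweep fails is at most
$$\sum_{i\ge l}N_ie^{-B_i}=O(1/\log^2l).\tag{15}$$
For large $l$, this is less than $\beta$.

Sweep $i$ ends at an iteration $k_i\sim i^2\log i/\Lambda(\log i)$, and $z_{i+1}\sim i^2/2\sim v(k_i)$. Moreover, $k_{i+1}/k_i\to1$. So $\liminf\ell_k/v(k)\ge1$ if no sweep fails. Part 1 turns this into a limit. □

**Proof of Theorem 11.** *Part 1.* For $l=2,3,\dots$, epoch $l$ consists of the first $T_l$ iterations of $\mathcal S_{2^l}$.

Let $D_l(j)$ be the lower bound on $\log(1/\rho)$ guaranteed after $j$ iterations of $\mathcal S_{2^l}$ when its completed sweeps succeed. This function is deterministic and depends only on $p$ and $l$. We have shown that $D_l(j)\sim v(j)$ as $j\to\infty$. Choose $T_l\ge l+1$ recursively so that
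$$T_l\ge l(T_2+\dots+T_{l-1}),\qquad\min\{D_l(j),D_{l+1}(j)\}\ge(1-1/l)v(j)\quad\text{for all }j\ge T_l.$$

Every epoch starts with $\rho\le\rho_0$. So, for large $l$, (15) bounds the probability that a completed sweep of epoch $l$ fails by $O(1/l^2)$. Almost surely, only finitely many epochs contain a failure.

Let $k$ be the time reached after $j$ iterations of epoch $l+1$. Then $k\le(2+1/l)\max\{T_l,j\}$. If epochs $l$ and $l+1$ contain no failure, then
$$\log(1/\rho_k)\ge(1-1/l)\,v(\max\{T_l,j\})\ge(\tfrac12-o(1))\,v(k).$$

*Part 2.* By assumption, there are $a\in(1/2,1)$ and $k_0$ such that the event
$$E=\{\rho_k\le e^{-av(k)}\text{ for all }k\ge k_0\}$$
has positive probability. Fix $b\in(1/2,a)$, and increase $k_0$ so that $e^{(a-b)v(j)}\ge2\kappa$ for $j\ge k_0$. Call a step $j\ge k_0$ *short* if $\alpha_j\le e^{-bv(j)}$, and *long* otherwise.

We first show that fewer than half of the steps are long. On $E$, long steps never move the point, by (4). So, on $E$, the trajectory coincides with the one obtained by deleting the long steps and keeping the other directions and coins. The latter is a run of (2) with a thinned schedule.

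Since $\mathbb P(E)>0$, Lemma 9 and (14) force the thinned schedule to retain at least $(a-o(1))k$ of the first $k$ steps. Therefore
$$\#\{\text{long steps before }k\}\le(1-a+o(1))k.\tag{16}$$

We now show that a delayed trajectory may never catch up. Take $k_1\ge k_0$ so large that
$$\sum_{j\ge k_1}e^{-(b-1/2)v(j)}\le\frac1{4M}.$$
By (4) and (5), the event $x^{k_1}=x^0$ has positive probability. We condition on it. Let $\tau$ be the first $k\ge k_1$ with $\rho_k<e^{-v(k)/2}$.

Consider an auxiliary process that starts at $x^0$ at time $k_1$ and follows (2), except that it skips a short step $j$ whenever its error is below $e^{-v(j)/2}$. It agrees with the true process up to and including time $\tau$. Each short step that it executes satisfies $\alpha_j\le e^{-(b-1/2)v(j)}\rho_j$. So, once its error is at most $r$, all later short steps together decrease the error by at most $r/(4M)$.

This is exactly the spare margin in (13). Also, (6) holds trivially at skipped steps. Hence Lemma 5 holds for the auxiliary process with $C(r)$ summed over the long steps only. Consequently, Lemma 9 holds for it with the same constants, and with only the long steps counted in the condition on $K$.

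Choose $\theta$ with $1-a<(1-3\theta)/2$. By (14) and (16), if $k_1$ is large, then for all $k\ge k_1$
$$\mathbb P(\tau=k\mid x^{k_1}=x^0)\le\exp\left(-c\,(v(k)/2)^\theta\right),$$
where $c$ does not depend on $k_1$. For large $k_1$, these bounds sum to less than one. So $\tau=\infty$ with positive probability, and on this event $\limsup_k\ell_k/v(k)\le1/2$. □

**Proof of Corollary 12.** In the schedules of Theorem 8(2) and Theorem 11(1), replace $m(B)$ by $\max\{3,\lceil B\rceil\}$. For every $p>0$, we have $\mathcal E(m)\ge m$ for large $m$. So the bounds on the probabilities of failure still hold for all sufficiently late sweeps.

The lengths of the sweeps, and the numbers $T_l$, are computed as before with $\Lambda$ replaced by $1$. Neither schedule then depends on $p$. The first reaches expected error $O(e^{-2z})$ in $(1+o(1))z^2$ iterations. The second gives $\ell_k\ge(\frac12-o(1))k/\log k$ almost surely. □
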